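# Minimizing the Weak Masking Distance with Finite Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The masking distance of Castro, D'Argenio, Demasi and Putruele records how many faults a given implementation hides from its users. We ask how small it can be made, and at what cost, by attaching a controller to a faulty component. We consider the weak distance, finite-state systems, and a single fault-free, possibly nondeterministic controller that neither sees nor blocks faults. The infimum of the distance over all controllers is computable in exponential time, and deciding whether it is $0$ is EXPTIME-complete. The infimum may be $0$ without being attained. In that case the smallest controller achieving distance at most $\varepsilon$ has $\Theta(\varepsilon^{-r})$ states for a computable rational $r\ge1$, and every such rational occurs. More generally, if the infimum is $0$ and each kind of fault has its own sufficiently large budget, the least size is, up to constant factors, a computable min-max of monomials in the budgets.

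## 1 Introduction

An unreliable component is often made dependable by a layer of control logic that repeats requests and compares answers. The masking distance [3] evaluates the result. It equals $1/(1+f)$ when $f$ faults are needed to expose a difference from the nominal model. For example, the retransmission protocol studied in [3] has distance $1/3$, $1/5$, $1/7$ and $1/9$ with $1$, $3$, $5$ and $7$ retransmissions.

These measurements concern designs that somebody has already written. They do not say whether a component admits such an improving sequence of designs, or whether the sequence is economical. This paper asks: *for which components can a controller bring the masking distance arbitrarily close to $0$, and how large must that controller be?*

We answer both questions for finite systems, the weak distance, and one fault-free, possibly nondeterministic controller. Exactly one of three cases holds, and we can determine which in exponential time.

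1. Some controller achieves distance $0$.
2. There is a least achievable distance, and it is positive. It can be exponentially small in the size of the input, but no smaller.
3. The distance can approach $0$ but cannot reach it. The smallest controller achieving distance at most $\varepsilon$ then has $\Theta(\varepsilon^{-r})$ states.

The exponent $r$ is computable, and its possible values are exactly the rationals $r\ge1$. We also determine the joint dependence of the size on large budgets for several kinds of fault.

The size bound ranges over all controllers, whatever they remember about past observations. Its main ingredient is a normal form. Up to constant factors, an optimal controller consists of a bounded number of straight-line scripts, any of which may be abandoned in order to start another.

Section 2 recalls the masking distance. Section 3 introduces controllers and computes the optimal distance, and Section 4 treats their size. Section 5 shows that the results are sharp. Sections 6 and 7 discuss related and future work. All proofs are in the appendix.

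## 2 Preliminaries

Transition systems are finite. The alphabet $\Sigma$ contains the silent action $\tau$, and $\mathcal F$ is a disjoint nonempty set of faults. We write $\overset{e}{\Rightarrow}$ for weak transitions. Deadlocks are allowed, since adding $\tau$-loops changes nothing below.

Let $A$ be a *nominal model* over $\Sigma$, with states $S$ and initial state $s_0$. Let $I$ be an *implementation* over $\Sigma\cup\mathcal F$. The weak masking game [3] is the weak bisimulation game between a refuter and a verifier, with one extra move: the refuter may take a fault of $I$, while $A$ stays where it is. If $f$ is the least number of faults with which the refuter can force a win, then $\delta^W_m(A,I)=1/(1+f)$. The distance is $0$ if there is no such number.

We also allow each kind of fault to have a positive cost. We say that $I$ *masks cost $b$* if the refuter cannot force a win using faults of total cost at most $b$. With unit costs we say that $I$ *masks $k$ faults*, which is equivalent to $\delta^W_m(A,I)\le1/(k+2)$.

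Write $x\approx s$ if the state $x$ of $I$ is weakly bisimilar to $s\in S$ once all faults are deleted. A fault transition from $x$ to $y$ is *harmless* if $x\approx s$ and $y\approx s$ for some $s$, and *harmful* otherwise. The following elementary reformulation lets us work with paths.

**Lemma 1.** *$I$ masks cost $b$ iff its initial state $i_0$ satisfies $i_0\approx s_0$ and no path from $i_0$ of cost at most $b$ contains a harmful fault.*

In particular, we may assume that distinct states of $A$ are not weakly bisimilar.

## 3 Optimal Masking Distance

### 3.1 Controllers

**Definition 1.** A *plant* $P$ is a transition system with states $Q$, initial state $q_0$ and alphabet $\Sigma\uplus\mathcal F\uplus\Gamma$, together with a map $h:\Gamma\to\Sigma$. A *controller* $C$ is a transition system over $\Gamma$, with states $X$ and initial state $x_0$. The implementation $P[C]$ has states $Q\times X$, starts in $(q_0,x_0)$, and has the transitions

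- $(q,x)\xrightarrow{e}(q',x)$ if $q\xrightarrow{e}q'$ and $e\in\Sigma\cup\mathcal F$;
- $(q,x)\xrightarrow{h(\gamma)}(q',x')$ if $q\xrightarrow{\gamma}q'$ and $x\xrightarrow{\gamma}x'$, with $\gamma\in\Gamma$.

The *optimal masking distance* is $\delta^*(A,P)=\inf_C\delta^W_m(A,P[C])$.

The *control actions* in $\Gamma$ model both commands and observations. The map $h$ says what the user sees of them.

As an example, consider a one-place buffer with nominal transitions $s_0\xrightarrow{W_b}t_b\xrightarrow{R_b}s_0$ for $b=0,1$. The plant stores the bit, but reports it over an unreliable line:

$$q_0\xrightarrow{W_b}p_b,\qquad p_b\xrightarrow{r_b}p_b,\qquad p_b\xrightarrow{F}p'_b\xrightarrow{r_{1-b}}p_b .$$

From $p_b$ and $p'_b$, either command $o_0$ or $o_1$ leads to $q_0$. We set $h(r_b)=\tau$ and $h(o_b)=R_b$.

A controller with $2k+3$ states masks $k$ faults by issuing $o_b$ once the reports $r_b$ lead by $k+1$. Hence $\delta^*=0$. The infimum is not attained. To serve $W_1$, a controller must allow some sequence $r_1^jo_1$, and $j$ faults produce that sequence after $W_0$.

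### 3.2 Certificates

A *labelling* is a partial map $\lambda:Q\rightharpoonup S$ such that $q\in\operatorname{dom}\lambda$ and $q\xrightarrow{e}q'$, with $e\in\Sigma$, imply $\lambda(q)\overset{e}{\Rightarrow}\lambda(q')$. There is a *step* $\lambda\xrightarrow{\gamma}\lambda'$ if $q\in\operatorname{dom}\lambda$ and $q\xrightarrow{\gamma}q'$ imply $\lambda(q)\overset{h(\gamma)}{\Rightarrow}\lambda'(q')$. In both conditions the target must be defined.

A *script* is a path $\pi=\lambda_0\gamma_1\lambda_1\cdots\gamma_m\lambda_m$ of steps, with $m\ge0$. A *run along $\pi$* is a path of $P$ whose control actions are $\gamma_1\cdots\gamma_m$. A fault from $q$ to $q'$ taken after $i$ control actions is *harmful for $\pi$* unless $\lambda_i(q)$ and $\lambda_i(q')$ are defined and equal.

Let $\mathrm{cost}_\pi(q,q')$ be the least cost of a run along $\pi$ from $q$ to $q'$. Let $\mathrm{cost}_\pi(q,\bot)$ be the least cost of a run from $q$, along a prefix of $\pi$, that contains a harmful fault. Empty minima are $\infty$. If $\bot$ is regarded as an absorbing state of cost $0$, concatenation of scripts corresponds to the min-plus product of these matrices.

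A *duty* of $\lambda$ is a triple $(q,e,t)$ with $\lambda(q)\overset{e}{\Rightarrow}t$. A script from $\lambda$ to $\lambda'$ *fulfils* it if some fault-free run along the script leads from $q$ to a state $q'$ with $\lambda'(q')=t$ and shows the user exactly $e$ (nothing, if $e=\tau$).

**Definition 2.** A *certificate* for $C$ assigns a labelling $\lambda_x$ to each $x\in X$ so that:

- (a) $\lambda_{x_0}(q_0)=s_0$;
- (b) each transition $x\xrightarrow{\gamma}x'$ gives a step $\lambda_x\xrightarrow{\gamma}\lambda_{x'}$;
- (c) each duty of $\lambda_x$ is fulfilled by the script of some path of $C$ from $x$.

**Lemma 2.** *$P[C]$ masks cost $b$ iff $C$ has a certificate such that $\mathrm{cost}_\pi(q_0,\bot)>b$ for the script $\pi$ of every path from $x_0$.*

### 3.3 Computing the Optimum

For a fixed number of faults, finding a certified controller is a Büchi game. A gap argument shows that only exponentially many faults need to be considered.

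**Theorem 1.** *One can compute a number $k^*\le2^{\mathrm{poly}(|A|+|P|)}$ such that, if some controller masks $k^*$ faults, then $\delta^*(A,P)=0$. In exponential time one can compute $\delta^*(A,P)$ and decide whether it is attained.*

## 4 Size of Controllers

### 4.1 Power Laws

A *budget* is a vector $\kappa$ of positive reals indexed by $\mathcal F$. Under $\kappa$, a fault $F$ costs $1/\kappa_F$. Let $p(\kappa)$ be the least number of states of a controller $C$ such that $P[C]$ masks cost $1$, or $\infty$ if there is none.

For the constant budget $k$ this is the least size needed to mask $k$ faults, and we write $p(k)$. Allowing $\kappa_F$ faults of every kind $F$ at once is a requirement between the budgets $\kappa$ and $|\mathcal F|\kappa$.

A *power law* is a function built with $\min$ and $\max$ from the constant $\infty$ and monomials $\prod_F\kappa_F^{r_F}$ with nonnegative rational exponents. The statement $p=\Theta(g)$ refers to all budgets whose entries are sufficiently large, with no restriction on their ratios. The constants may depend on $A$ and $P$.

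**Theorem 2.** *If $\delta^*(A,P)=0$, one can compute a finite power law $g$ with $p=\Theta(g)$. If moreover the infimum is not attained, there is a computable rational $r\ge1$ such that the smallest controller with $\delta^W_m(A,P[C])\le\varepsilon$ has $\Theta(\varepsilon^{-r})$ states as $\varepsilon\to0$.*

### 4.2 Retry Controllers

A *mode* is a pair $(\lambda,Z)$ with $Z\subseteq\operatorname{dom}\lambda$. It is *initial* if $Z=\{q_0\}$ and $\lambda(q_0)=s_0$. Intuitively, $Z$ is the set of plant states that the controller considers possible.

Fix a set $\mathcal Z$ of modes, a mode $(\lambda,Z)\in\mathcal Z$ and a duty $d$ of $\lambda$. The *value* of a script $\pi$ from $\lambda$ that fulfils $d$ is

$$\min_{\pi',Y}\ \sum_{y\in Y}\ \min_{q\in Z}\mathrm{cost}_{\pi'}(q,y).$$

Here $\pi'$ ranges over the prefixes of $\pi$. If $\pi'$ ends in $\lambda'$, then $Y$ ranges over the subsets of $Q\cup\{\bot\}$ with $(\lambda',Y)\notin\mathcal Z$. The value measures how expensive it is to drive the controller out of $\mathcal Z$.

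Let $L_{\mathcal Z,(\lambda,Z),d}(\kappa)$ be one plus the least length of such a script of value greater than $1$. Put

$$L(\kappa)=\min_{\mathcal Z}\ \max_{(\lambda,Z)\in\mathcal Z,\ d}L_{\mathcal Z,(\lambda,Z),d}(\kappa),$$

where $\mathcal Z$ must contain an initial mode.

**Lemma 3.** *Let $\mu$ be the number of modes. There is a constant $c$ such that, for all $\kappa$,*

$$L(\kappa)\le c\,p(2^\mu\kappa)\qquad\text{and}\qquad p(\kappa)\le c\,L(|Q|\kappa).$$

The controller behind the second inequality has one script for each mode and duty. Whenever it starts a new script, it forgets how many faults were needed to explain its earlier observations.

### 4.3 Shortest Scripts

A *cost automaton* $D$ is a nondeterministic finite automaton whose transitions carry vectors $(n_F)\in\mathbb N^{\mathcal F}$. Under $\kappa$, such a transition has weight $\sum_Fn_F/\kappa_F$. Let $D_\kappa(w)$ be the least weight of an accepting run on $w$, and put

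$$\ell_D(\kappa)=1+\min\{|w|:D_\kappa(w)>1\}.$$

**Lemma 4.** *For every cost automaton $D$ one can compute a power law $g$ with $\ell_D=\Theta(g)$.*

The budgets may differ by arbitrary factors, so the proof needs a way of compressing words that is independent of the weights. We state it for flows.

Let $V$ be a set of $v$ *places*. Each place is *inner*, a *source* or a *sink*. Sources and sinks are called *terminals*. A *letter* $a$ has a duration $\|a\|>0$ and capacities $a(x,y)\in[0,\infty]$ such that:

- $a(x,y)=\infty$ exactly when $x=y$ is a terminal;
- $a(x,y)=0$ if $x\ne y$ and either $y$ is a source or $x$ is a sink.

A word $u$ of $N$ letters defines a layered network on $V\times\{0,\dots,N\}$. Its duration $\|u\|$ is the sum of those of its letters. Let $\Phi_u(x,y)$ be the maximum flow from $(x,0)$ to $(y,N)$. For the empty word this is $\infty$ on the diagonal and $0$ elsewhere.

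An *expression* is built from letters and the empty word by concatenation and positive integer powers. Its *size* counts letters and operators, but not the magnitude of the exponents. We identify it with the word it denotes.

**Lemma 5.** *There is a constant $c$, computable from $v$ alone, such that every word $u$ has an expression $\mathsf e$ over its letters, of size at most $c$, with $\|\mathsf e\|\le c\|u\|$ and $\Phi_{\mathsf e}\ge\Phi_u/c$ entrywise.*

## 5 Extremal Examples

The preceding results are sharp already for one kind of fault and the nominal model $A_{ok}$, which has one state with a loop labelled $ok$.

**Theorem 3.**

1. *Deciding whether $\delta^*(A_{ok},P)=0$ is EXPTIME-complete.*
2. *For every $n\ge1$, some plant with $O(n)$ states has $\delta^*(A_{ok},P)=2^{-n}$.*
3. *For every rational $r\ge1$, some plant has $p(k)=\Theta(k^r)$ with respect to $A_{ok}$.*

## 6 Related Work

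The masking distance [3] and its probabilistic extension [4] evaluate a given implementation. Automatic addition of fault-tolerance, as in Kulkarni and Arora [13], has a Boolean goal. Without faults, our problem is equation solving in process algebra [14, 16], and our labellings follow that tradition. The condition in Lemma 1 resembles the noninterference property SBNDC [9]. The buffer example is a simple Rényi–Ulam liar game [17].

The closest synthesis results are those of Dallal, Neider and Tabuada [8] and of Neider, Weinert and Zimmermann [15]. They maximize the number of tolerated disturbances in finite games of perfect information, where the optimum is attained. Our third case arises because faults are hidden. We know of no earlier result that determines controller size as a function of the number of hidden faults.

The gap argument in Theorem 1 adapts Bojańczyk's game proof [2] of Hashiguchi's limitedness theorem [12]; see also [6]. Weber [20] gave distance automata with exponentially large bounds, and Simon [19] gave automata of growth $n^{1/j}$ for each integer $j\ge1$. The first of the two operations in our proof of Theorem 3(3) is Simon's. Colcombet, Daviaud and Zuleger [5] obtained computable rational exponents for max-plus automata.

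Words of capacity matrices, and their connection with distance automata, are due to Colcombet, Fijalkow and Ohlmann [7]. Gimbert, Mascle and Totzke [10] compute the supremum of such flows using expressions of bounded height. Lemma 5 also controls the duration of the word, with a constant independent of the capacities.

## 7 Conclusions and Future Work

For a finite plant and a single fault-free controller, we can compute the best weak masking distance and the asymptotic number of states needed to approach $0$. We have not determined the complexity of computing the exponent. Our normal form uses nondeterminism and the insensitivity of the weak distance to divergence. The corresponding laws for deterministic controllers, and for controllers that must avoid divergence, remain to be found.

## Appendix: Proofs of Properties

### Proof of Lemma 1

If the conditions hold, the verifier keeps the two current states weakly bisimilar. The moves in $I$ form a path, so every fault within cost $b$ preserves this invariant.

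Conversely, from a non-bisimilar pair the refuter wins without faults. If some path of cost at most $b$ contains a harmful fault, she follows it. The pairs just before and just after that fault have the same nominal state, so they cannot both be bisimilar. ∎

### Proof of Lemma 2

Suppose $P[C]$ masks cost $b$. Let $\lambda_x(q)$ be the unique $s$ with $(q,x)\approx s$, if it exists. The transfer conditions of weak bisimilarity make this a certificate, which we call *canonical*. For it the two notions of harmful fault agree, so Lemma 1 gives the cost condition.

Conversely, for any certificate the pairs $((q,x),\lambda_x(q))$ form a weak bisimulation. Moves of $P[C]$ are matched by the definitions of labelling and step, and moves of $A$ by (c). Thus a fault that is not harmful for the script is harmless, and Lemma 1 applies. ∎

### Proof of Theorem 1

We use unit costs.

**A game for fixed $k$.** Fix $\lambda_0$ with $\lambda_0(q_0)=s_0$. A builder and a challenger construct a script from $\lambda_0$ in infinitely many rounds. In each round the challenger either keeps the pending duty, if there is one, or *resets* by choosing a duty of the current labelling or no duty. The builder then appends at most one step. A duty is pending until the part of the script built since its choice fulfils it.

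The challenger wins the game $\mathcal B_k$ if she resets only finitely often, or if $\mathrm{cost}_\pi(q_0,\bot)\le k$ for some prefix $\pi$. In $\mathcal B_\infty$ the second condition is that this cost is finite. Fulfilment can be tracked by a subset of $Q\times\{0,1\}$, so the arena has exponential size.

Add to each position the vector $\mathrm{cost}_\pi(q_0,\cdot)$, replacing entries above $k$ by $\infty$. For $k=\infty$, record only which entries are finite. This gives a finite Büchi game.

We claim that some controller masks $k$ faults iff the builder wins $\mathcal B_k$ for some $\lambda_0$. For $k=\infty$, masking $k$ faults means distance $0$.

Given a controller as in Lemma 2, the builder traces a path in it, using (c) after each reset, and wins. Conversely, let $X$ consist of the pairs (labelling, vector) from which he wins when no duty is pending. Take all steps between these pairs as transitions. If the challenger chooses a duty and keeps it, a winning strategy eventually fulfils it. Every pair met on the way is in $X$, since she could have reset there. The first components therefore form a certificate. The $\bot$-entry is $\infty$ throughout $X$, so Lemma 2 proves the claim.

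**The gap.** There is a weighted nondeterministic Büchi automaton $\mathcal N$ with $O(|Q|)$ states, reading rounds, such that the challenger wins a play of $\mathcal B_k$ iff $\mathcal N$ has an accepting run of total weight at most $k$. One component follows the cost matrices on $Q\cup\{\bot\}$ from $q_0$ and accepts at $\bot$. Its weights are integers at most $2|Q|$. The other has weight $0$ and guesses the last reset.

In an auxiliary game, the challenger also marks, after each round, a set of transitions of $\mathcal N$ on that round. A run is *marked* if it starts in an initial state and uses only marked transitions. She wins if

- (i) some marked run is accepting, and
- (ii) no marked run has infinitely many positive weights.

Suppose she wins $\mathcal B_k$ for some finite $k$. Let $d_j(y)$ be the least weight of a run reaching $y$ after $j$ rounds. She follows her strategy and marks a transition from $y$ to $y'$ of weight $w$ when $d_j(y)+w=d_{j+1}(y')\le k$. Marked runs have weight at most $k$, which gives (ii).

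For (i), take an accepting run $(y_j)$ of weight at most $k$. The weight of its first $j$ transitions minus $d_j(y_j)$ is a bounded nondecreasing sequence of integers. Once it is constant, all further transitions of the run are marked. Replacing the preceding part by a cheapest one gives a marked accepting run.

We use three standard facts [11]. Büchi automata with $n$ states have equivalent deterministic parity automata with $2^{O(n\log n)}$ states and $O(n)$ priorities. The conjunction of two such parity conditions can be turned into one with a further factor $2^{O(n\log n)}$. Parity games are positionally determined.

The challenger therefore wins the auxiliary game positionally in a product arena of exponential size. Let $N$ be a computable exponential bound, independent of $k$ and $\lambda_0$, on its size times the number of states of $\mathcal N$. Suppose a marked run in a play consistent with this strategy had more than $N$ positive weights. Then a pair (position, state) would repeat around a positive weight. The builder could repeat that segment forever, violating (ii). By (i), she therefore wins $\mathcal B_{k^*}$ for $k^*=2|Q|N$.

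Consequently, if the builder wins $\mathcal B_{k^*}$, he wins $\mathcal B_k$ for every finite $k$, and $\delta^*=0$. To compute $\delta^*$ it suffices to solve the games for all $\lambda_0$ and all $k\le k^*$. The vectors contribute a factor $(k^*+2)^{|Q|+1}$, so the total time is exponential. A positive infimum is always attained, and $\mathcal B_\infty$ decides whether $0$ is attained. ∎

### Proof of Lemma 3

All costs refer to $\kappa$.

**First inequality.** Let $P[C]$ mask cost $2^\mu$, and take the canonical certificate. For $0\le j\le\mu$, let $\mathcal Z_j$ consist of the modes $(\lambda_x,Z)$, $x\in X$, such that no path of cost at most $2^j$ from a state of $Z\times\{x\}$ contains a harmful fault. These $\mu+1$ sets decrease, and all contain an initial mode. Hence $\mathcal Z_j=\mathcal Z_{j+1}$ for some $j$. Call this set $\mathcal Z$.

Take a mode in $\mathcal Z$, a state $x$ witnessing its membership in $\mathcal Z_{j+1}$, and a duty. A shortest matching weak transition in $P[C]$ gives a path from $x$, of length less than $2|Q||X|$, whose script fulfils the duty.

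Consider a prefix of this path, ending in $x'$, and a set $Y$ whose sum of costs is at most $2^j$. Then $\bot\notin Y$. Each $(y,x')$ with $y\in Y$ is reached without harmful faults, so $y\in\operatorname{dom}\lambda_{x'}$. No continuation of cost at most $2^j$ contains a harmful fault either, because the total cost is at most $2^{j+1}$. Thus $(\lambda_{x'},Y)\in\mathcal Z_j=\mathcal Z$. The script therefore has value greater than $2^j\ge1$.

**Second inequality.** Take $\mathcal Z$ and scripts witnessing $L(|Q|\kappa)$. Their values under $\kappa$ exceed $|Q|$. The states of the controller are the prefixes of these scripts, kept separate for each mode and duty. There are $O(L(|Q|\kappa))$ of them.

Let $x$ be a prefix $\pi'$ of a script for the mode $(\lambda,Z)$. Let $\lambda_x$ be its last labelling, and put

$$Z_x=\{y\in Q:\min_{q\in Z}\mathrm{cost}_{\pi'}(q,y)\le1\}.$$

The sum of the costs over $Z_x$ is at most $|Q|$, so $(\lambda_x,Z_x)\in\mathcal Z$.

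From $x$, the controller may take the next step of its script, or the first step of any script for $(\lambda_x,Z_x)$. It starts at the empty prefix of a script for an initial mode. The map $x\mapsto\lambda_x$ is a certificate.

Every path from the start is a concatenation of prefixes of scripts. Consider a run along it from $q_0$ of cost at most $1$. By induction, the run begins each prefix in the set $Z$ of the corresponding mode. Taking $Y=\{\bot\}$ in the definition of value shows that it meets no harmful fault during that prefix. Lemma 2 concludes the proof. ∎

### Proof of Lemma 5

We regard flows as weighted sets of paths. Write $u[t,t']$ for the factor between times $t$ and $t'$, $\circ$ for the max-min matrix product, and $G\wedge s$ for the matrix $G$ with its entries capped at $s$. Concatenating flows, and splitting a flow according to its place at the junction, gives

$$\Phi_u\circ\Phi_w\le\Phi_{uw}\le v\,(\Phi_u\circ\Phi_w).\tag{1}$$

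Say that $u$ *affords* $G$ if some expression $\mathsf e$ over its letters has size at most $c$, duration at most $c\|u\|$, and $\Phi_{\mathsf e}\ge G/c$. Throughout, $c$ denotes a constant computable from $v$, which may change between occurrences. If $u$ affords $G$ and $w$ affords $G'$, then $uw$ affords $G\circ G'$.

Call a family $(G_u)$ *divisible* if $G_{uw}\le v\,(G_u\circ G_w)$ for all $u,w$. We use the following principle.

**(R)** *Suppose $(G_u)$ is divisible and every word $u$ affords $G_u$. Fix $u$. For each pair $(x,y)$, choose a factorization of $u$ into at most five factors, and let $G'(x,y)$ be the $(x,y)$ entry of the product of their matrices. Then $u$ affords $G'$.*

Indeed, make all of the at most $4v^2$ cuts at once. The word $u$ affords the resulting product, which by divisibility is at least $G'/v^{4v^2}$.

We prove that every $u$ affords $\Phi_u$ by induction on the number of inner places, for all $v$ simultaneously. The hypothesis is used only in Step 1, which is vacuous when there are no inner places. Put $\zeta=v^{-2v}$.

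**Step 1.** *Let $s>0$ and $u=u_1\cdots u_m$, where the $u_j$ are nonempty and afford $\Phi_{u_j}\wedge s$ with a common constant. Suppose that inner places $z_0,\dots,z_m$ satisfy $\Phi_{u_j}(z_{j-1},z_j)\ge\zeta s$. Then $u$ affords $\Phi_u\wedge s$, with a constant independent of $m$.*

First suppose that all $z_j$ equal $z$. Introduce letters $b_j$ of duration $\|u_j\|$ and capacities $\Phi_{u_j}\wedge s$, with the terminal loops restored to $\infty$. The word $b=b_1\cdots b_m$ satisfies $\Phi_b\ge\Phi_u\wedge s$.

In any word over these letters, substituting the expression of $u_j$ for $b_j$ loses only a factor $cv^2$ in flow. To see this, scale the flow down by that factor and superpose, in each layer, the flows realizing its $v^2$ edges. So it suffices to show that $b$ affords $\Phi_b\wedge s$.

Split $z$ into a source $z^+$, which inherits its edges to other places, and a sink $z^-$, which inherits its edges from other places. For a word $w$ over the $b_j$, let $K_w(x,y)$ be the maximum flow in the split network, reading $x=z$ as $z^+$ and $y=z$ as $z^-$. As an exception, put $K_w(z,z)=\infty$.

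The family $K$ is divisible, since each of these flows uses at most one of $z^\pm$. Also $\Phi_w\ge K_w\wedge\zeta s$, since every letter can keep $\zeta s$ units at $z$. The split network has fewer inner places. By induction, every $w$ therefore affords $K_w\wedge\zeta s$.

Take a flow of value $\varphi$ from $x$ to $y$ in $b$. If at least half of it avoids $z$, then $K_b(x,y)\ge\varphi/2$. Otherwise, let $t$ be a weighted median of the times of first visit to $z$. At least $\varphi/4$ visits $z$ by time $t$, and at least $\varphi/4$ visits it at time $t$ or later. Cutting the former paths at their first visit and the latter at their last gives

$$K_{b[0,t]}(x,z)\ge\varphi/4,\qquad K_{b[t,m]}(z,y)\ge\varphi/4 .$$

Now (R), applied to $K\wedge\zeta s$, proves the claim.

For general $z_j$, use induction on the number of distinct places among $z_1,\dots,z_{m-1}$, which is at most $v$. If $m>1$, choose one of them, $z$, and cut at all its occurrences. The hypothesis applies to each resulting block. By (1), the blocks other than the first and last satisfy $\Phi(z,z)\ge\zeta s$, so the special case applies to their concatenation. Attach the first and last blocks using (1).

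**Step 2.** *Let $\sigma(u)$ be the largest entry of $\Phi_u$ between inner places, or $0$ if there are none. Then $u$ affords $\Phi_u\wedge\sigma(u)$.*

We may assume that $u$ is nonempty and $s=\sigma(u)>0$. Say that $w$ *has rank $r$* if there are inner places $x_1,y_1,\dots,x_r,y_r$ with

$$\Phi_w(x_i,y_i)\ge v^{-2(r-1)}s\quad\text{for all }i,\qquad\Phi_w(x_i,y_j)<\zeta s\quad\text{for }i<j.$$

For $r\le v+1$ these conditions force the $x_i$ to be distinct, so no word has rank $v+1$. The word $u$ has rank $1$. We show by downward induction on $r$ that every word $w$ of rank $r$ affords $\Phi_w\wedge s$.

Let $r\le v$, and fix $r$ flows witnessing the first condition. For each time $t$, let $z_t$ be a place carrying at least a $1/v$ share of the first flow. Call $[t,t']$ *linked* if $\Phi_{w[t,t']}(z_t,z_{t'})\ge\zeta s$.

An unlinked factor has rank $r+1$. To see this, list the following pairs of places at times $t$ and $t'$, each chosen to carry at least a $1/v^2$ share of its flow:

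- a pair for the first flow that starts at $z_t$;
- a pair for the first flow that ends at $z_{t'}$;
- one pair for each remaining flow, in order.

The required upper bound between the first two pairs holds because the interval is unlinked. Any other violation would join flow $i$ to flow $j$ for some $i<j$. By (1) it would give $\Phi_w(x_i,y_j)\ge\zeta s$, a contradiction.

Now cut $w$ greedily. If the remaining suffix is empty or unlinked, stop. Otherwise remove its shortest nonempty linked prefix. This prefix is an empty or unlinked word followed by one letter, so it affords its capped matrix. Step 1 applies to the concatenation of the removed prefixes, and (1) attaches the final suffix.

**Step 3: flows with one terminal end.** Put $G_u=\Phi_u$ if $u$ has at most one letter. Otherwise put $G_u=\Phi_u\wedge\sigma(u)$, with the terminal loops restored to $\infty$. Every $u$ affords $G_u$ by Step 2. The family is divisible by (1) and the inequality

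$$\sigma(uw)\le v\min(\sigma(u),\sigma(w)).\tag{2}$$

Call a pair (source, sink) *extreme*. For a set $\Pi$ of extreme pairs, let $J^\Pi_u$ equal $G_u$ on the extreme pairs outside $\Pi$, and $\Phi_u$ elsewhere. If a path from $x$ to $y$ passes through $z$, then $(x,z)$ or $(z,y)$ can be extreme only by being equal to $(x,y)$. It follows that $J^\Pi$ is divisible.

We claim that every $u$ affords $J^\emptyset_u$. Take a flow of value $\varphi>0$ from a source $x$ to an inner place $y$. Write $u=u'au''$, where $a$ is a weighted median of the positions at which paths leave $x$.

At least half of the flow is at inner places throughout $u''$, so $\sigma(u'')\ge\varphi/(2v)$. At least half is still at $x$ before $a$, and a $1/v$ share of that half is at a common place after $a$. Hence

$$(G_{u'}\circ G_a\circ G_{u''})(x,y)\ge\varphi/(2v).$$

Flows from an inner place to a sink are symmetric. All other entries of $J^\emptyset_u$ equal those of $G_u$. The claim follows from (R).

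**Step 4: flows with two terminal ends.** Suppose that every word affords $J=J^\Pi$, and let $(x,y)\notin\Pi$ be extreme. We show that $(x,y)$ can be added to $\Pi$. Doing this at most $v^2$ times proves the lemma.

We may assume that $u$ has at least two letters and $\varphi=\Phi_u(x,y)>0$. Fix a maximum flow from $x$ to $y$. The *span* of a path runs from its last time at $x$ to its first time at $y$. For an interval $B$, let $\mathrm{in}(B)$ be the weight of the paths whose span lies in $B$. Let $\mathrm{over}(B)$ be the weight of those at inner places at both ends of $B$.

Cut $u$ greedily into shortest nonempty pieces satisfying $\mathrm{in}\ge\mathrm{over}$. This is possible because $\mathrm{over}$ vanishes on suffixes. A *block* is a piece together with the next one, if any. Every path either has its span in a block or contributes to $\mathrm{over}$ of a piece. Thus the sum of $\mathrm{in}$ over all blocks is at least $\varphi/2$. Keeping the odd or the even blocks, we obtain nonoverlapping blocks with

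$$\sum_B\mathrm{in}(B)\ge\varphi/4 .$$

Each piece has the form $w'a$, where $w'$ is empty or satisfies $\mathrm{in}(w')<\mathrm{over}(w')\le v^2\sigma(w')$. Therefore $J_{w'}(x,y)\ge\mathrm{in}(w')/v^2$, and also $J_a(x,y)\ge\mathrm{in}(a)$.

A block $B$ consists of at most four such factors. A path counted in $\mathrm{in}(B)$ has its span inside one of them, or is at an inner place at one of the junctions. In the latter case, both halves of the path join non-extreme pairs. Among these at most $4+3v$ classes of paths, take the heaviest. It gives a factorization of $B$ into at most three factors whose $J$-product has $(x,y)$ entry at least $\mathrm{in}(B)/c$. By (R):

$(*)$ *Every factor $W$ containing $B$ affords $J_W$ with its $(x,y)$ entry replaced by $\mathrm{in}(B)$.*

We next find such a factor that can be repeated. Fix a maximum flow for every pair with $0<\Phi_u<\infty$, and put $\eta=1/(3v^4)$. Colour each time by the shares of all these flows at all places, rounded down to multiples of $\eta$. The number $\chi$ of colours is bounded in terms of $v$.

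The *window* of a block runs from its start to the next start of a block with the same colour. At most $\chi$ blocks have no window. If their values of $\mathrm{in}$ sum to at least $\varphi/8$, then $(*)$ with $W=u$ finishes the step.

Otherwise, note that the windows have total duration at most $\chi\|u\|$. Some block $B$ and its window $W$ then satisfy

$$\frac{\mathrm{in}(B)}{\|W\|}\ge\frac{\varphi}{8\chi\|u\|}.$$

Write $u=u'Wu''$. Take expressions $\mathsf e'$ and $\mathsf e''$ for $J_{u'}$ and $J_{u''}$, and take $\mathsf e$ from $(*)$. Consider

$$\mathsf e'\,\mathsf e^m\,\mathsf e'',\qquad m=v!\,\lceil\|u\|/\|W\|\rceil .$$

This expression has bounded size and duration at most $c\|u\|$. Flows from $x$ to $y$ in different copies of $\mathsf e$ add up, since terminal loops are infinite. Its $(x,y)$ entry is thus at least $\varphi/c$.

It remains to check every other pair $(x',y')$ with $0<\varphi'=\Phi_u(x',y')<\infty$. Let $T(z,z')$ be the share of its flow that enters $W$ at $z$ and leaves at $z'$. The entries $T\ge\eta$ contain a directed cycle, possibly a loop.

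Indeed, otherwise order the places so that all these entries point strictly forward. The ends of $W$ have the same colour, so the net share leaving any initial segment of the order is at most $v\eta$. The share entering it is at most $v^2\eta$. Every entry of $T$ is then at most $2v^2\eta$, and their sum is less than $1$, a contradiction.

Let $z$ lie on the cycle. The cycle uses no extreme pair and its length divides $m$, so $\Phi_{\mathsf e^m}(z,z)\ge\eta\varphi'/c$. Moreover, $\Phi_{u'}(x',z)$ and $\Phi_{u''}(z,y')$ are at least $\eta\varphi'$.

If $(x',y')$ is non-extreme or belongs to $\Pi$, these last two numbers are entries of $J$. Otherwise $J_u(x',y')=\min(\varphi',\sigma(u))$, and (2) applies. In both cases $J_{u'}(x',z)$ and $J_{u''}(z,y')$ are at least $J_u(x',y')/c$. Inequality (1) completes the step. ∎

### Proof of Lemma 4

Let $D$ have $n$ states and initial set $U_0$.

**Compression.** Take the sets of states as places, all inner. Give each input letter $a$ duration $1$. Let $a(U,U')$ be the minimum of $1$ and the weights of the $a$-transitions from $U$ to the complement of $U'$.

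Suppose $D_\kappa(w)>1$. For $\theta\in[0,1]$, let $U_t^\theta$ be the set of states reachable after $t$ letters with weight at most $\theta$. These sets form a path from $U_0$ to a set without accepting states. For a given transition and time $t$, the values of $\theta$ for which it leads from $U_t^\theta$ to outside $U_{t+1}^\theta$ have measure at most its weight. So Lebesgue measure on $\theta$ defines a feasible flow. Consequently $\Phi_w(U_0,U)\ge2^{-n}$ for some $U$ without accepting states.

Conversely, take an accepting run on any word $w'$. Every network path from $U_0$ to $U$ has an edge at which the run passes from inside the current set to outside the next one. Each layer has at most $4^n$ such edges, each of capacity at most the weight of the run's transition there. Hence $D_\kappa(w')\ge4^{-n}\Phi_{w'}(U_0,U)$.

Lemma 5 now gives an expression $\mathsf e$ of size at most $c$ with

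$$|\mathsf e|\le c|w|,\qquad D_\kappa(\mathsf e)\ge1/c,\tag{3}$$

where $|\mathsf e|$ is the length of the word denoted. The constant $c$ is computable and independent of $w$ and $\kappa$.

**Symbolic evaluation.** Put $m_0=2n\cdot n!$. A *pattern* is an expression of size at most $c$ in which each exponent is either a number below $m_0$ or a separate variable. Each variable ranges over the integers at least $m_0$ in a specified class modulo $n!$. There are finitely many patterns.

For each pattern, every entry of its min-plus transition matrix is, up to constant factors, a computable finite minimum of polynomials in the variables and the $1/\kappa_F$. These polynomials have nonnegative coefficients and are homogeneous of degree one in the $1/\kappa_F$.

This is clear for letters, and it is preserved by concatenation. For a variable power of a matrix $M$, it follows from

$$M^m(q,q')=\Theta\Big(\min_{\rho,\rho'}\big(M(\rho)+m\,M(\rho')\big)\Big).$$

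Here $\rho$ ranges over walks from $q$ to $q'$ of length at most $m_0$ and congruent to $m$ modulo $n!$. The walk $\rho'$ ranges over simple cycles meeting $\rho$, and $M(\cdot)$ denotes total weight.

For the upper bound, insert copies of $\rho'$ into $\rho$. For the lower bound, an optimal walk contains $\lfloor m/n\rfloor$ nonoverlapping simple cycles. Let $\rho'$ be the cheapest. Obtain $\rho$ by shortening the parts before and after the start of $\rho'$ to length below $n\cdot n!$ each, deleting closed subwalks of length divisible by $n!$.

**Optimization.** Fix a pattern with variables $\mathbf m$. The length $1+|\mathsf e|$ is a polynomial; write its monomials as $\mathbf m^\alpha$. From each polynomial in the minimum describing $D_\kappa(\mathsf e)$, choose a monomial $\mathbf m^{\beta_i}/\kappa_{F_i}$ with $\beta_i\ne0$. For each such choice consider the linear program

$$\text{minimize }t\quad\text{subject to}\quad\xi\ge0,\qquad\alpha\cdot\xi\le t\ \text{ for all }\alpha,\qquad\beta_i\cdot\xi\ge\log\kappa_{F_i}\ \text{ for all }i.$$

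It is feasible and bounded. By duality, its optimum is a computable maximum of finitely many linear forms in the $\log\kappa_F$, with nonnegative rational coefficients. Let $g$ be the minimum of the exponentials of these optima over all patterns and choices. This is a power law.

Given an optimal $\xi$, multiply each $\exp\xi_j$ by a large constant and round up to an admissible value. Since all $\beta_i\ne0$, the resulting word has value greater than $1$. Its length is $O(g(\kappa))$.

Conversely, if $D_\kappa(w)>1$, then (3) gives an instance of a pattern in which each polynomial has a monomial at least $1/c'$, for a constant $c'$. If all $\kappa_F>c'$, these monomials have $\beta_i\ne0$. Then $\xi=\log\mathbf m$ is feasible for the budget $\kappa/c'$. Hence $1+|w|=\Omega(g(\kappa/c'))=\Omega(g(\kappa))$. ∎

### Proof of Theorem 2

Encode a script as the word $\lambda_0(\gamma_1,\lambda_1)\cdots(\gamma_m,\lambda_m)$. For fixed $\mathcal Z$, $(\lambda,Z)$ and $d$, its value is computed by a cost automaton that does not depend on $\kappa$.

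The automaton guesses $Y$. For each $y\in Y$ it simulates one run from $Z$, with at most $2|Q|$ plant transitions per letter, and it adds the fault counts of these runs. A run may move to $\bot$ at a harmful fault. When every run is at its target and $(\lambda',Y)\notin\mathcal Z$ for the current labelling $\lambda'$, the automaton may accept the rest of the word at no cost. A second component accepts at cost $0$ the regular set of words that are not scripts from $\lambda$ fulfilling $d$.

By Lemma 4, $L=\Theta(g)$ for a computable power law $g$. Rescaling $\kappa$ by a constant changes $g$ by at most a constant factor. Lemma 3 therefore gives $p=\Theta(g)$. If $\delta^*=0$, then $p$ is finite everywhere, and so is $g$.

On constant budgets, $g(k)=k^r$ for a computable rational $r$. By Lemma 1, a controller masking $|Q||X|$ faults masks any number, since a shortest path containing a harmful fault has at most $|Q||X|$ transitions. If distance $0$ is not attained, it follows that $p(k)>k/|Q|$, so $r\ge1$. Finally, for $\varepsilon\le1/2$, distance at most $\varepsilon$ means masking $\lceil1/\varepsilon\rceil-2$ faults. ∎

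### Proof of Theorem 3

The only visible action will be $ok$. By Lemma 1, masking $k$ faults then means that every state reachable with at most $k$ faults has a fault-free path containing $ok$.

**(1)** Membership follows from Theorem 1. For hardness we use safety games of imperfect information. Such a game has a finite graph in which every action has a successor at every position, an initial position, an observation map, and a set of bad positions. It is EXPTIME-hard to decide whether some observation-based choice of actions always avoids the bad positions, and finite memory suffices when one does [1, 18].

For each move from a non-bad position, let the plant perform two control actions through a fresh state. The first is the game action, shown as $\tau$. The second is the observation of the target, shown as $ok$. Bad positions are deadlocks. Add a new initial state with an $ok$-loop and a fault leading to the initial position.

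A finite-memory winning strategy gives a controller of distance $0$. Conversely, suppose a controller masks one fault, so that no reachable state is a deadlock. Maintain one controller state that is reachable together with every position compatible with the history. It must offer some action. Fix one such transition. Its target must accept every observation that can follow, and we fix a transition for each. This defines a strategy that avoids the bad positions. Hence $\delta^*=0$ if the game is won, and $\delta^*=1/2$ otherwise.

**A construction for (2) and (3).** Let $D$ be an automaton with transition weights $0$ and $1$, and let $D(w)$ be the least weight of an accepting run. We build a plant whose control actions, all shown as $\tau$, are the letters of $D$ and an action $end$.

- The initial state has $\tau$-moves to a state $g$ and to the initial states of $D$.
- The state $g$ loops on all letters. It moves on $end$ to a state $\top$, which has an $ok$-loop.
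- Transitions of weight $0$ are copied. A transition of weight $1$ becomes a fault to a fresh state, followed by its letter.
- All states of $D$ and all fresh states have a $\tau$-move to $\top$.
- Accepting states move on $end$ to a deadlock.

Because of $g$, a controller masking $k$ faults must allow some sequence $w\,end$ with $|w|<|X|$. Avoiding the deadlock requires $D(w)>k$. Conversely, if $D(w)>k$, then the chain spelling $w$, with an $end$-loop at its last state, masks $k$ faults. Thus

$$p(k)=1+\min\{|w|:D(w)>k\}.\tag{4}$$

**(2)** Use the alphabet $\{1,\dots,n\}$. Let $D(w)=0$ if two equal letters occur with no larger letter between them, and $D(w)=|w|$ otherwise. This needs $O(n)$ states and $n$ transitions of weight $1$.

In a word without such a repetition the letter $n$ occurs at most once. By induction, the greatest length of such a word is $2^n-1$. By (4), the largest number of faults that can be masked is $2^n-2$, so $\delta^*=2^{-n}$.

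**(3)** Say that $D$ *has exponent $r$* if $D(w)\le c|w|^{1/r}$ for all $w$ and, for every $k\ge1$, some word of length $O(k^r)$ has value at least $k$. By (4), this implies $p(k)=\Theta(k^r)$. The function $|w|$ has exponent $1$.

Let $D$ have exponent $r\ge1$. Take a new letter $\#$, and for $w=w_0\#\cdots\#w_m$ define

$$D'(w)=\min\big(m,\ \min_iD(w_i)\big),\qquad D''(w)=\min\Big(\sum_iD(w_i),\ \min_i|w_i|\Big).$$

Both functions are computed by automata with weights $0$ and $1$. The first has exponent $r+1$, since $D'(w)\ge k$ holds exactly when there are more than $k$ blocks, each of value at least $k$.

The second has exponent $2-1/r$. If $D''(w)\ge k\ge1$, then every block has length at least $k$, so

$$k\le\sum_iD(w_i)\le c\,k^{1/r-1}\sum_i|w_i| .$$

This gives $|w|\ge k^{2-1/r}/c$. In the other direction, put $j=\lceil ck^{1/r}\rceil$ and take a block of value at least $j$ and length $O(k)$. Its length is necessarily at least $k$. Joining $\lceil k/j\rceil$ copies gives a word of value at least $k$ and length $O(k^{2-1/r})$.

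These two operations produce every rational $a/b\ge1$, by induction on the numerator. If $a/b\ge2$, apply the first to the exponent $(a-b)/b$. If $1<a/b<2$, apply the second to $b/(2b-a)$. ∎
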